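# Stricter Caps Can Cause More Infections: Long-Horizon Asymmetric Equilibria of a Social Distancing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social distancing game of Kordonis, Lagos and Papavassilopoulos, the government caps each person's activity, and identical players may split between the cap and the minimum action. We ask how the cap affects the number of infections through this splitting. We let the horizon and the cost of infection grow proportionally, with decision intervals of any fixed length, a common removal rate and a small initial outbreak. We assume that the minimum action suppresses the epidemic, that the cap alone does not, and that the private value of going out exceeds an explicit bound. All Nash equilibria then approach a closed-form trajectory, whose end point satisfies one scalar condition. For identical players, under an explicit bound on the cumulative exposure, tightening the cap increases the infections, increases the mean activity and lowers everyone's cost, as long as herd immunity is not reached by the horizon. With several types and sufficiently large infection costs, a tightening that leaves the indifferent type unchanged harms every other type, including the more vulnerable ones. In the limit of large costs, tightening multiplies the infections by less than $\sqrt{R_0}$, where $R_0$ is the reproduction number at the looser cap. This bound is sharp.

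**Keywords:** Games of social distancing, asymmetric equilibria, activity caps, risk compensation

## 1 Introduction

Governments often limit social activity while they wait for a vaccine. Such a limit binds only the most active people. The others are already distancing voluntarily, and they adjust their behavior when the limit changes.

The standard framework for these questions adds individual decisions to the SIR model [2, 3]. Voluntary distancing tends to hold the effective reproduction number near one [4, 5]. Analytic solutions are available for symmetric equilibria, with quadratic costs on an infinite horizon [6] and with SI dynamics [7]. Social benefits of activity can produce multiple equilibria [8]. Kremer [9] showed that people who are probably infected already have little reason to be careful, so that differences in activity can reinforce themselves.

A second line of work concerns risk compensation [10]. A lower transmission rate can raise prevalence [11, 12], although in [11] it still lowers the final size. Behavioral responses can weaken a lockdown [13], and prescribed but uneven contact reductions can backfire [14]. Recent computations show that public mitigation can also increase private distancing [15].

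The closest work is that of Kordonis, Lagos and Papavassilopoulos [1]. Their players do not observe their infection state. They use only the minimum and the maximum action, and identical players may choose differently. Section 5.3 of [1] varies the maximum action in a numerical example and concludes that stricter caps favor the vulnerable. It also reports, without analysis, a smaller infected mass under looser caps.

In this game the cap controls how unequal the actions are, and we ask what follows from that. Transmission depends on the second moment of activity, as is classical [16]. If distancing holds the second moment fixed, a lower cap reduces the variance and must therefore raise the mean. To our knowledge, this effect of a cap has not been studied.

We prove that it occurs when the horizon is long and infection is costly, under Assumptions 1–3 below. We first determine the limits of all equilibria, for any number of types and any fixed length of the decision intervals. The $N$-dimensional problem of [1] becomes a scalar one. We then give conditions under which a stricter cap increases the total number of infections up to the horizon, and identify who gains and who loses.

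Section 2 states the model, and Section 3 analyzes the equilibrium actions. Section 4 characterizes the limit, and Section 5 studies the cap. The proofs are in the Appendix.

## 2 The Model

We use the game of [1]. The players are indexed by $i\in[0,1)$. The probabilities that player $i$ is susceptible or infected satisfy
$$\dot S^i=-ru^iS^iI^f,\qquad \dot I^i=ru^iS^iI^f-\alpha I^i,\qquad I^f=\int u^iI^i\,di. \tag{1}$$
Her action $u^i(t)\in[u_m,u_M]$ has a constant value $u^i_k$, measurable in $i$, on each interval $[t_k,t_{k+1})$, $k=0,\dots,N-1$. With $\tilde u=\int u^i\,di$ and $T=t_N$, her cost is
$$J^i=G^i\big(1-S^i(T)\big)-s^i\int_0^T u^i(\kappa+\tilde u)\,dt. \tag{2}$$
There are $M$ types, which occupy consecutive subintervals of $[0,1)$. The parameters $G^i,s^i>0$ depend only on the type, and $b^i=S^i(0)G^i/s^i$ equals $b_j$ for type $j$. In a Nash equilibrium, almost every player minimizes (2), given $I^f$ and $\tilde u$. An equilibrium exists [1, Proposition 3].

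Multiplying the actions and $\kappa$ by $\sqrt{r/\alpha}$, and $G^i$ by $r/\alpha$, gives an equivalent game with $r=\alpha$. We use these units and write
$$p=u_m,\qquad v=u_M,\qquad \Delta=v-p.$$
Thus $R_0=v^2$ is the reproduction number when everybody plays the cap $v$.

**Assumption 1** *(Common dynamics).* All players have the same $\alpha$ and start from $I^i(0)=I_0>0$, $S^i(0)=1-I_0$. The decision times are $t_k=kh$, for a fixed $h>0$.

**Assumption 2** *(Long horizon and costly infection).* As $N\to\infty$,
$$b_j/T\to\beta_j,\qquad I_0\to0,\qquad \ln(1/I_0)=o(N),$$
where $0<\beta_1<\dots<\beta_M$. The parameters $\alpha,p,v,\kappa$ and the masses of the types are fixed.

**Assumption 3** *(Range of parameters).* We have $0<p<1<v$ and
$$\kappa>\max\big\{v\Delta/p,\ p(e^{v\Delta}-1)\big\}.$$

*Remark 1.* Under Assumption 2, an infection and distancing for the whole horizon have costs of the same order. Assumption 3 is preserved when $v$ decreases toward 1. For the values $r=0.4$, $\alpha=1/6$, $u_m=0.4$, $\kappa=3$ of [1], it holds for every $u_M\in[0.646,1]$, in the original units.

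Assumptions 1–3 are in force throughout. Write $\bar S=\int S^i\,di$, $\bar I=\int I^i\,di$, and $\beta(i)=\beta_j$ for a player of type $j$. The *cumulative exposure* is
$$\ell(t)=r\int_0^tI^f\,dt',\qquad \ell_k=\ell(t_k).$$
We denote by $Z$, $U$ and $\mathcal J_j$ the limits of the attack rate $1-\bar S(T)$, the mean activity $\frac1T\int_0^T\tilde u\,dt$, and the cost $J^i/(s^iT)$ of type $j$.

## 3 Analysis of the Equilibrium Actions

Let $I^f_k$ and $\bar u_k$ be the integrals of $I^f$ and $\kappa+\tilde u$ over $[t_k,t_{k+1})$. Define
$$q_k=\bar u_k/I^f_k,\qquad A^i=r\sum_k u^i_kI^f_k,\qquad \lambda^i=rb^ie^{-A^i}.$$
The first lemma restates [1, Propositions 1 and 2] with an explicit threshold.

**Lemma 1.** *In an equilibrium, for almost every $i$ and every $k$, either $u^i_k=v$ and $\lambda^i<q_k$, or $u^i_k=p$ and $\lambda^i>q_k$. For large $N$, the players can be relabeled within their types so that $\lambda^i$ is nondecreasing in $i$.*

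*Proof.* See Appendix A.1.

We use this labeling. Then $u_k^i=v$ exactly for $i<\rho_k$, where $\rho_k$ is the mass of players with $\lambda^i<q_k$.

The players cannot react within an interval, so $\rho_k$ could in principle keep oscillating. The next lemma is the main step in excluding this, however large $h$ is.

**Lemma 2.** *For any sequence of equilibria there are indices $K=o(N)$ such that $\ell_K\to0$, $\ell_{k+1}-\ell_k=O(1/N)$ for $k\ge K$, and*
$$\int (u^i)^2S^i\,di=1+O(N^{-1/8})\quad\text{uniformly on }[t_K,T). \tag{3}$$

*Proof.* See Appendix A.2.

*Remark 2.* Both actions satisfy $u^2=(p+v)u-pv$. While few players have been infected, (3) therefore makes the mean action close to
$$w_0=\frac{1+pv}{p+v},\qquad\text{where}\qquad \frac{dw_0}{dv}=-\frac{1-p^2}{(p+v)^2}<0.$$
If all players took one common action, (3) would make it close to 1, whatever the cap. The dependence on $v$ comes from the asymmetry.

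## 4 Characterization of the Limit Equilibria

Let $\gamma=pv/(p+v)$. For $x\ge0$ define
$$w(x)=w_0e^{-\gamma x},\qquad \hat S(x)=1-\int_0^x w,\qquad \hat\rho(x)=1-e^{px}\,\frac{v^2\hat S(x)-1}{v^2-p^2},$$
and $\hat u=p+\Delta\hat\rho$. Direct computation gives
$$w=\frac{1+pv\hat S}{p+v},\qquad \hat u(0)=w_0,\qquad \hat u'=e^{px}(1-\gamma w)>0. \tag{4}$$
The function $\hat\rho$ increases from $(1-p^2)/(v^2-p^2)$ and reaches 1 at
$$\bar\Lambda=\gamma^{-1}\ln(vw_0).$$
At that point $\hat S=1/v^2$, which is the herd immunity threshold. Finally, for $0\le x\le\Lambda\le\bar\Lambda$, let
$$\theta(x,\Lambda)=\frac{\beta(\hat\rho(x))\,e^{\Delta x-v\Lambda}}{\kappa+\hat u(x)},\qquad \Theta(\Lambda)=\int_0^\Lambda\theta(x,\Lambda)\,dx,$$
where $\beta(y)=\beta_M$ for $y\ge1$. Define
$$\mathcal L=\big\{\Lambda\in(0,\bar\Lambda]:\ \Theta(\Lambda)\le1,\text{ with equality if }\Lambda<\bar\Lambda\big\}.$$

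**Proposition 1.** *For any sequence of equilibria, every limit point of $\ell(T)$ lies in $\mathcal L$. Along a subsequence with $\ell(T)\to\Lambda$:*

*(i) Uniformly in $k\ge K$, we have $\rho_k=\hat\rho(\ell_k)+o(1)$ and $\bar S(t_k)=\hat S(\ell_k)+o(1)$. In particular, $Z=1-\hat S(\Lambda)$.*

*(ii) Uniformly in $i$, we have $A^i\to v\Lambda-\Delta\min\{x^i,\Lambda\}$, where $x^i=\inf\{x\ge0:\hat\rho(x)>i\}$.*

*(iii) Each exposure level $x<\Lambda$ is reached at time $T\int_0^x\theta(y,\Lambda)\,dy+o(T)$. If $\Lambda<\bar\Lambda$, then*
$$\kappa+U=\int_0^\Lambda\beta(\hat\rho(x))\,e^{\Delta x-v\Lambda}\,dx.$$

*Proof.* See Appendix A.3.

In the limit, a mass $\hat\rho(0)$ of players always plays the cap. The others leave isolation gradually and do not return to it. The preferences determine only the speed along the curve $(\hat S,\hat\rho)$ and the end point.

When only one type switches, the formulas involve
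$$\sigma(\Lambda)=\int_0^\Lambda e^{\Delta x-v\Lambda}\,dx=\frac{e^{-p\Lambda}-e^{-v\Lambda}}{\Delta}.$$
Suppose that $\Lambda<\bar\Lambda$ and that $[\hat\rho(0),\hat\rho(\Lambda)]$ lies in the interior of the interval of type $j$. Every type then contains players whose action is constant after $t_K$, and players of one type have equal costs. Hence
$$\kappa+U=\beta_j\sigma,\qquad \mathcal J_l=\begin{cases}\beta_l(1-e^{-v\Lambda})-v\beta_j\sigma,& l\le j,\\ \beta_l(1-e^{-p\Lambda})-p\beta_j\sigma,& l\ge j.\end{cases} \tag{5}$$

The next proposition is a partial converse.

**Proposition 2.** *Let $0<\Lambda_1<\Lambda_2\le\bar\Lambda$ and $\Theta(\Lambda_1)<1$. Suppose that $\Theta(\Lambda_2)>1$ or $\Lambda_2=\bar\Lambda$. Then there is a sequence of equilibria for which all limit points of $\ell(T)$ lie in $\mathcal L\cap[\Lambda_1,\Lambda_2]$.*

*Proof.* See Appendix A.4.

*Example 1.* Take one type, $p=1/2$ and $v=3$. The function $\sigma$ peaks at $\ln(v/p)/\Delta\approx0.72$, whereas $\bar\Lambda\approx1.78$. As $\kappa\to\infty$, we have $\kappa\Theta/\beta_1\to\sigma$ uniformly. For large $\kappa$ and suitable $\beta_1$, therefore, $\Theta(\bar\Lambda)<1<\max\Theta$. The same game then has one sequence of equilibria that reaches herd immunity and another that stops well short of it. This multiplicity reflects the fatalism described in [9].

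## 5 Effect of the Cap

### 5.1 Single type of players

Let $M=1$ and $\beta=\beta_1$, and define
$$\Lambda_*=\frac{2(1-p^2)}{(p+v)(2+p\Delta)}.$$
Fix a cap $v_{\max}$ that satisfies Assumption 3, and consider the condition
$$\mathcal L\subset(0,\Lambda_*]\quad\text{for every cap }v\in(1,v_{\max}]. \tag{6}$$

**Proposition 3.** *Condition (6) holds for all sufficiently large $\beta$. It holds for every $\beta$ if $\bar\Lambda\le\Lambda_*$ at $v=v_{\max}$. Under (6), the set $\mathcal L$ is a single point for each $v\in(1,v_{\max}]$, and there is a $v^\dagger\in(1,v_{\max}]$ such that:*

*(i) For $1<v\le v^\dagger$, herd immunity is reached and $Z=1-1/v^2$.*

*(ii) For $v^\dagger<v\le v_{\max}$, herd immunity is not reached and*
$$\frac{dZ}{dv}<0,\qquad \frac{dU}{dv}<0,\qquad \frac{d\mathcal J_1}{dv}>0.$$

*(iii) We have $v>v^\dagger$ if and only if $\Theta(\bar\Lambda)>1$ at the cap $v$. In particular, $v^\dagger\to1$ as $\beta\to\infty$.*

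*Proof.* See Appendix A.5.

Take any two caps in $(v^\dagger,v_{\max}]$. For all large $N$, every equilibrium under the stricter cap has more infections, more activity and a lower cost than every equilibrium under the looser one.

*Example 2.* The values in Remark 1, with the cap $u_M=0.75$ of [1], give $p^2=0.384$ and $v_{\max}^2=1.35$. Then $\bar\Lambda\approx0.284$ and $\Lambda_*\approx0.296$, so (6) holds for every $\beta$. Since $\Theta\ge\beta\sigma/(\kappa+v)$, the range in (ii) is nonempty whenever $\lim b/T\ge11$ in the original units. The single-type computations in [1] have $N=13$ and $b/T<4$, and we make no claim about them.

### 5.2 Many types of players

Call type $j$ *marginal* at the cap $v$ if $\hat\rho(0)=(1-p^2)/(v^2-p^2)$ lies in the interior of its interval. All but $M-1$ caps have a marginal type. We replace every $\beta_l$ by $\xi\beta_l$ and let $\xi\to\infty$ after $N\to\infty$.

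**Proposition 4.** *Let type $j$ be marginal at $v$.*

*(i) As $\xi\to\infty$, uniformly over $\Lambda\in\mathcal L$,*
$$\xi Z\to\frac{w_0(\kappa+w_0)}{\beta_j},\qquad U\to w_0,\qquad \xi\mathcal J_j\to\frac{pv(\kappa+w_0)^2}{2\beta_j},$$
$$\mathcal J_l\to(\kappa+w_0)\Big(\frac{\beta_l}{\beta_j}-1\Big)\times\begin{cases}v,&l<j,\\ p,&l>j.\end{cases}$$

*(ii) Suppose that type $j$ is also marginal at $v'\in(1,v)$. For large $\xi$, the stricter cap $v'$ gives more infections, more activity and a higher cost to every type $l\ne j$. It gives a lower cost to type $j$.*

*(iii) For every $v'\in(1,v)$ that has a marginal type,*
$$\lim_{\xi\to\infty}Z(v')/Z(v)<v=\sqrt{R_0}.$$
*For each $v>1$, the supremum of this limit over the other admissible parameters is $v$, even with a single type.*

*Proof.* See Appendix A.6.

*Remark 3.* In this limit the scaled attack rate is a sawtooth function of the cap. It rises as the cap is tightened, and drops by the factor $\beta_j/\beta_{j+1}$ when the marginal type changes. A stricter cap can help the types more vulnerable than the marginal one only through these drops.

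*Remark 4.* The effect is large when $R_0$ is large and isolation is nearly complete. For identical players with the values in Remark 1 it is moderate. Lowering $u_M$ from 1 to 0.646 raises the limit of $\xi Z$ by about 13%.

## 6 Conclusion

Under Assumptions 1–3, the asymmetric equilibria of the game of [1] have explicit limits. Voluntary distancing fixes the reproduction number at one, and the cap determines how unevenly activity is shared. Under the conditions of Section 5, a stricter cap draws enough people out of isolation to increase both activity and infections. Identical players benefit from this change, while in a mixed population all types but one can lose.

Several cases remain open. For small $\kappa$ the proof of Lemma 2 fails, and we do not know whether oscillations persist. The bound $\Lambda_*$ is sufficient, and we do not claim that it is optimal. We have not treated type-dependent removal rates or time-varying caps.

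## A Appendix: Proofs

The letters $c,C$ denote positive constants that do not depend on $N$ or on the equilibrium. We take $N$ large.

### A.1 Proof of Lemma 1

Changing $u^i_k$ by a feasible amount $y\ne0$ changes $J^i/s^i$ by
$$b^ie^{-A^i}\big(1-e^{-ryI^f_k}\big)-y\bar u_k<y\,(\lambda^iI^f_k-\bar u_k).$$
At an optimum, the right side must be positive for every such $y$. This gives the two alternatives.

If $b^i<b^{i'}$, neither player gains by copying the other. Adding the two resulting inequalities gives $A^i\ge A^{i'}$, so $\lambda^i<\lambda^{i'}$. Finally, $\lambda^i$ takes finitely many values, which can be sorted within each type. ∎

### A.2 Proof of Lemma 2

Put $g=\alpha\big(\int(u^i)^2S^i\,di-1\big)$, $g_k=g(t_k)$ and $\delta_k=\rho_{k+1}-\rho_k$. Within each interval, (1) gives $\dot I^f=gI^f$.

*Step 1: bounds on prevalence.* Since $\alpha\int_0^T\bar I\,dt\le1$ and $I^f\le v\bar I$, we have $\ell(T)\le v$. Thus $S^i\ge c$ and $cN\le\lambda^i\le CN$. Also $|\dot{\bar I}|\le C\bar I$, so $I^f_k$ is comparable to $\bar I(t)$ throughout $[t_k,t_{k+1}]$. By Lemma 1, on that interval,
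$$\rho_k>0\ \Rightarrow\ \bar I\le C/N,\qquad \rho_k<1\ \Rightarrow\ \bar I\ge c/N. \tag{7}$$

When $\rho_k=0$, the mass $\bar I$ decays at rate at least $\alpha(1-p^2)$. So the first index $k_0$ with $\rho_{k_0}>0$ is $O(\ln N)$, and $\ell_{k_0}\le CI_0$. From $t_{k_0}$ on, $\bar I\le C/N$, because $\bar I$ decreases on every interval where (7) does not give this bound. Hence $\ell_{k+1}-\ell_k\le C/N$ for $k\ge k_0$.

On a run of consecutive intervals with $\rho_k=1$, the growth rate of $\bar I$ is $\alpha(v^2\bar S-1)$. Since $\ell_k\le C(I_0+k/N)$, this rate is at least $c$ during the first $\varepsilon N$ intervals, for some fixed $\varepsilon>0$. Such a run starts from $\bar I=I_0$ or from $\bar I\ge c/N$. By (7), its length within this range is $O(1+\ln(1/I_0))=o(N)$.

Let $k_1$ and $k_2$ be the first and last indices $k\ge k_0$ with $\rho_k<1$. It follows that $k_1=o(N)$ and $k_2\ge\varepsilon N/2$. On every run with $\rho_k=1$, the function $\ln\bar I$ is concave, so its minimum is at an end point. Therefore
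$$c/N\le\bar I\le C/N\quad\text{on }[t_{k_1},t_{k_2+1}]. \tag{8}$$

*Step 2: the effect of a switch.* At time $t_{k+1}$ define, for $y\in[0,1]$,
$$F(y)=v\int_0^yI^i\,di+p\int_y^1I^i\,di,\qquad B(y)=y(\kappa+v)+(1-y)(\kappa+p).$$
If $i<y$, then $S^i\le S^y$ and $u^i\le(v/p)u^y$ at all times, so $I^i\le(v/p)I^y$. If $i>y$, then $u^i\le u^y$ and $S^i\le e^{v\Delta}S^y$, so $I^i\le e^{v\Delta}I^y$. Consequently
$$F(y)\le I^y\big[y\,v^2/p+(1-y)pe^{v\Delta}\big].$$
Assumption 3 says that $v^2/p<\kappa+v$ and $pe^{v\Delta}<\kappa+p$. Since $F'=\Delta I^y$ and $B'=\Delta$, we obtain, almost everywhere,
$$(\ln(F/B))'\ge c,\qquad 0\le(\ln F)'\le C. \tag{9}$$
The second bound holds because all the $I^i$ are comparable.

*Step 3: a Lyapunov inequality.* Let $k\ge k_0$ and $\phi(a)=\int_0^he^{at}\,dt$. Within an interval, $g$ changes by $O(1/N)$. Integrating $\dot I^f=gI^f$ forward and backward from $t_{k+1}$ gives
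$$I^f_{k+1}=F(\rho_{k+1})\,\phi(g_{k+1})\,e^{O(1/N)},\qquad I^f_k=F(\rho_k)\,\phi(-g_k)\,e^{O(1/N)}.$$
We have $\bar u_k=hB(\rho_k)$, and $(\ln\phi)'$ lies between positive constants on bounded sets. By (9),
$$\ln(q_k/q_{k+1})=d_k\delta_k+e_k(g_k+g_{k+1})+O(1/N),$$
with $d_k\ge c$ and $c\le e_k\le C$.

Since $\rho_k$ is a nondecreasing function of $q_k$, we have $\delta_k\ln(q_k/q_{k+1})\le0$. Hence
$$\delta_k(g_k+g_{k+1})\le-c\delta_k^2+C/N.$$
Moreover,
$$g_{k+1}-g_k=\alpha(v^2-p^2)\int_{\rho_k}^{\rho_{k+1}}S^i(t_{k+1})\,di+O(1/N)=c_k\delta_k+O(1/N),$$
with $c\le c_k\le C$. As $g$ is bounded, the last two relations give
$$g_{k+1}^2-g_k^2\le-c\delta_k^2+C/N. \tag{10}$$
Summing yields $\sum_{k\ge k_0}\delta_k^2\le C$, and so $\sum_{k\ge k_0}|\delta_k|\le C\sqrt N$.

*Step 4: conclusion.* By (8), $X_k=\ln(NI^f(t_k))$ is bounded for $k_1\le k\le k_2$. By (9),
$$X_{k+1}-X_k=hg_k+O(|\delta_k|+1/N).$$
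Multiply by $g_k$ and sum by parts over $k_1\le k<k_2$. This gives
$$\sum g_k^2\le C\Big(1+\sum|g_{k+1}-g_k|+\sum|\delta_k|\Big)\le C\sqrt N.$$

Let $L=\lceil N^{3/4}\rceil$ and $K=k_1+L$. Then $K=o(N)$ and $\ell_K\to0$. For $K\le k\le\min\{k_2+1,N-1\}$, some $n\in[k-L,k-2]$ has $g_n^2\le C\sqrt N/L$. By (10),
$$g_k^2\le g_n^2+CL/N\le CN^{-1/4}.$$

After $t_{k_2+1}$, everybody plays $v$. There $g$ decreases continuously from a value $O(N^{-1/8})$, and $|\dot g|\le CI^f$. Once $g\le-N^{-1/8}$, the density $I^f$ decays at least at that rate from a level $O(1/N)$. So $g$ can fall by only $O(N^{-7/8})$ more. This proves (3). ∎

### A.3 Proof of Proposition 1

Pass to a subsequence with $\ell(T)\to\Lambda$. All errors below are uniform for $k\ge K$.

(i) By (3) and the identity $(u^i)^2=(p+v)u^i-pv$,
$$\frac{d\bar S}{d\ell}=-\int u^iS^i\,di=-\frac{1+pv\bar S}{p+v}+o(1).$$
Since $\ell_K\to0$ and $\bar S(t_K)\to1$, comparison with (4) gives $\bar S=\hat S(\ell)+o(1)$. Using (3) again,
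$$\int_{\rho_k}^1S^i(t_k)\,di=\frac{v^2\bar S(t_k)-1}{v^2-p^2}+o(1)=\big(1-\hat\rho(\ell_k)\big)e^{-p\ell_k}+o(1). \tag{11}$$
The left side is nonnegative, so $\Lambda\le\bar\Lambda$. Since $S^i(t_k)\le e^{-p\ell_k}$, we also get $\rho_k\le\hat\rho(\ell_k)+\epsilon_N$, with $\epsilon_N\to0$.

The sequence $\hat\rho(\ell_k)$ is increasing. Every player $i>\hat\rho(\ell_k)+\epsilon_N$ has therefore played $p$ from $t_K$ to $t_k$, and has $S^i(t_k)=e^{-p\ell_k}+o(1)$. These players account for all of (11), up to $o(1)$. Since $S^i\ge c$, the other players in $[\rho_k,1)$ have mass $o(1)$. This proves (i).

(ii) The derivative $\hat\rho'$ is bounded away from zero. By (i), after $t_K$, player $i$ plays $p$ while $\ell<x^i-o(1)$ and plays $v$ once $\ell>x^i+o(1)$. Now use $A^i=\int u^i\,d\ell$.

(iii) By (i), $\rho_k>0$ for $k\ge K$. By (ii), the players adjacent to $\rho_k$ have $A^i=v\Lambda-\Delta\ell_k+o(1)$. We also have $q_k=rhB(\rho_k)/(\ell_{k+1}-\ell_k)$. Letting $i\uparrow\rho_k$ in $\lambda^i<q_k$ gives
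$$\frac1N\ge(1+o(1))\,\frac{\beta(\rho_k-)\,e^{\Delta\ell_k-v\Lambda}}{B(\rho_k)}\,(\ell_{k+1}-\ell_k). \tag{12}$$
If $\rho_k<1$, letting $i\downarrow\rho_k$ gives the reverse inequality, with $\beta(\rho_k+)$.

The sums of both right sides converge to the corresponding integrals of $\theta(\cdot,\Lambda)$. Indeed, the mesh is $O(1/N)$, and the intervals on which $\hat\rho(\ell_k)$ is within $\epsilon$ of a type boundary carry exposure $O(\epsilon)+o(1)$.

Summing (12) over $k\ge K$ gives $\Theta(\Lambda)\le1$. While $\ell_k$ stays a fixed distance below $\bar\Lambda$, we have $\rho_k<1$, so both inequalities apply. This gives the time at which $x$ is reached, and it gives $\Theta(\Lambda)=1$ if $\Lambda<\bar\Lambda$. Hence $\Lambda\in\mathcal L$. Multiplying the two inequalities by $B(\rho_k)$ before summing gives the formula for $U$. ∎

### A.4 Proof of Proposition 2

Choose a continuous positive function $\vartheta$ that equals 1 on $[\Lambda_1,\Lambda_2]$ and satisfies $\vartheta\Theta<1$ on $[0,\Lambda_1]$. If $\Lambda_2<\bar\Lambda$, require also $\vartheta\Theta>1$ on $[\Lambda_2,\bar\Lambda]$. If $\Lambda_2=\bar\Lambda$, let $\vartheta=1$ on $[\Lambda_1,\infty)$.

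Modify the game by multiplying each $G^i$ by $\vartheta(\ell(T))$, which a single player cannot influence. The costs remain continuous in the distribution of actions, and concave in the player's own action. The existence proof of [1, Appendix A.4] therefore applies.

Take equilibria of the modified games, and a subsequence with $\ell(T)\to\Lambda$. Apply Proposition 1 with the parameters $\vartheta(\Lambda)\beta_j$. It gives $\Lambda\le\bar\Lambda$ and $\vartheta(\Lambda)\Theta(\Lambda)\le1$, with equality if $\Lambda<\bar\Lambda$. Hence $\Lambda\in[\Lambda_1,\Lambda_2]$, and $\vartheta=1$ in a neighborhood of $\Lambda$.

This holds for every convergent subsequence. So $\vartheta(\ell(T))=1$ for all large $N$, and these are equilibria of the original game. ∎

### A.5 Proof of Proposition 3

In Steps 1–4, let $0<\Lambda\le\min\{\bar\Lambda,\Lambda_*\}$ and $0\le x\le\Lambda$. Then
$$\hat S\ge v^{-2},\qquad vw\ge1,\qquad (p+v)\Lambda\le1-p^2. \tag{13}$$
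Put $\omega=1/(\kappa+\hat u)$, which is decreasing in $x$, and $H=\beta\sigma/\Theta$. Thus $1/H$ is the mean of $\omega$ over $[0,\Lambda]$ with weight $e^{\Delta x}$, and $H_\Lambda>0$. Subscripts $\Lambda$ and $v$ denote partial derivatives in the variables $(\Lambda,v)$.

*Step 1: $\Theta_\Lambda>0$.* We have
$$\Theta_\Lambda=\beta e^{-p\Lambda}\omega(\Lambda)-v\Theta,\qquad \Theta\le\beta\Lambda e^{-p\Lambda}\omega(0).$$
By Assumption 3, $\omega(0)/\omega(\Lambda)\le(\kappa+v)/(\kappa+p)<1+p/v$. The claim follows from $(p+v)\Lambda<1$.

*Step 2: derivatives at a fixed attack rate.* Use the variables $z=1-\hat S(x)$ and $Z=1-\hat S(\Lambda)$, so that $dx=dz/w$. Let $\partial$ be the derivative in $v$ with $z$ and $Z$ fixed. Primes still denote derivatives in $x$. From (4),
$$\eta:=-\partial\ln w=\frac{1-p^2\hat S}{(p+v)^2w}=\frac{1/w-p}{v(p+v)},\qquad \partial x=E(x):=\int_0^x\eta.$$
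Here $\eta>0$ and $0<\eta'=p/((p+v)^2w)<1$.

Differentiating $\hat u=v-e^{px}(v^2\hat S-1)/(p+v)$ gives
$$\nu:=-\partial\hat u=e^{px}\big[\hat S+\eta w+(vw-1)E\big]-1. \tag{14}$$
Since $w-p\hat S=(p+v)\eta w$, we also have
$$e^{px}\hat S-1=-(p+v)\int_0^xe^{py}\eta(y)w(y)\,dy. \tag{15}$$
The integrand in (15) is increasing. Using (13) and $\hat u'\le e^{px}$, we obtain
$$\nu\ge e^{px}\eta w\,[1-(p+v)x]\ge(\Lambda-x)\,e^{px}\eta\ge(\Lambda-x)\,\hat u'\eta. \tag{16}$$

*Step 3: $\partial\Theta>0$ and $\partial H\le0$.* Write $\sigma=\int_0^Ze^{\Delta x-v\Lambda}w^{-1}\,dz$. Applying $\partial$ to the logarithm of the integrand gives
$$f(x)=\eta(x)-p\int_0^x\eta-\int_x^\Lambda(1+v\eta).$$
This function is strictly increasing, because $f'=\eta'+1+\Delta\eta$. Also,
$$\begin{aligned}\int_0^\Lambda f&=\int_0^\Lambda\eta(x)\,[1-p(\Lambda-x)-vx]\,dx-\frac{\Lambda^2}{2}\\&\ge\Lambda\Big[\eta(0)\Big(1-\frac{(p+v)\Lambda}{2}\Big)-\frac\Lambda2\Big]\ge0.\end{aligned}$$
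The last inequality is exactly $\Lambda\le\Lambda_*$. Now $\bar f:=\partial\ln\sigma$ is the mean of $f$ with the increasing weight $e^{\Delta x}$. Chebyshev's integral inequality gives $\bar f>0$.

Define
$$\chi(x)=\int_x^\Lambda e^{\Delta y}\big(f(y)-\bar f\big)\,dy,\qquad \psi(x)=(\Lambda-x)\,e^{\Delta x}\eta(x).$$
Both vanish at $\Lambda$, and $\chi(0)=0$. Moreover,
$$-\chi'\le e^{\Delta x}\big[\eta-(\Lambda-x)(1+v\eta)\big]\le e^{\Delta x}\big[\eta-(\Lambda-x)(\eta'+\Delta\eta)\big]=-\psi',$$
so $\chi\le\psi$. Integration by parts and (16) now give
$$\begin{aligned}\partial\Theta-\bar f\,\Theta&=\beta e^{-v\Lambda}\int_0^\Lambda e^{\Delta x}\big[(f-\bar f)\,\omega+\omega^2\nu\big]\,dx\\&=\beta e^{-v\Lambda}\int_0^\Lambda\omega^2\big[e^{\Delta x}\nu-\hat u'\chi\big]\,dx\ge0.\end{aligned}$$
Thus $\partial\ln\Theta\ge\partial\ln\sigma>0$, which proves both claims.

*Step 4: derivatives at a fixed cost.* Following (5), put $\mathcal J(\Lambda,v)=\beta(1-e^{-p\Lambda}-p\sigma)$. Let $m$ be the mean of $\Lambda-x$ with weight $e^{\Delta x}$, so that $0<m\le\Lambda/2$. We have $\sigma_v=-m\sigma$ and $\sigma_\Lambda=e^{-p\Lambda}-v\sigma$. Hence $\mathcal J_\Lambda=\beta pv\sigma>0$, and $D\mathcal J=0$, where
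$$D=\frac{\partial}{\partial v}\Big|_{\Lambda}-\frac mv\,\frac{\partial}{\partial\Lambda}\Big|_{v}.$$
We show that $D\Theta<0$. First,
$$D\ln\sigma=-\frac{me^{-p\Lambda}}{v\sigma}=-\frac1v\,\frac{\int_0^\Lambda ye^{-\Delta y}\,dy}{\big(\int_0^\Lambda e^{-\Delta y}\,dy\big)^2}\le-\frac1{2v}, \tag{17}$$
because the denominator equals $2\int_0^\Lambda e^{-\Delta y}\int_0^ye^{-\Delta y'}\,dy'\,dy$.

Next write $x=\Lambda\zeta$ and hold $\zeta\in[0,1]$ fixed. Then
$$-D\hat u=\nu+(E+\zeta m/v)\,\hat u'.$$
By (4) and (14),
$$\nu+E\hat u'=e^{px}\eta w+(e^{px}\hat S-1)+e^{px}(v-\gamma)wE.$$
Since $w$ is decreasing, (15) shows that the second term is at most $-(p+v)wE$. By (13), $e^{px}\le e^{p/(p+v)}\le1+p/v$, so the third term is at most $(p+v)wE$. Also, (13) gives $\eta w\le\Delta/(v^2(p+v))$. Therefore
$$-D\hat u\le\Big(1+\frac pv\Big)\Big(\eta w+\frac{x}{2v}\Big)\le\frac1{2v^2}\Big(\frac{2\Delta}{v}+1-p^2\Big).$$

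Let $a=p/v$. The inequality $(1-a)(2a-1)\le a^3$ is trivial for $a\le1/2$. For $a>1/2$, it holds because its left side is at most $1/8$. It gives
$$\frac{2\Delta}{v}=2(1-a)\le a^2+\frac{1-a}{a}\le p^2+\frac{v^2\Delta}{p}<p^2+v\kappa.$$
Since $v\hat u\ge vw_0>1$, we conclude that $-D\hat u<(\kappa+\hat u)/(2v)$. Equivalently, $D\ln\omega<1/(2v)$.

Finally, $1/H$ is the mean of $\omega$ over $\zeta\in[0,1]$ with weight $e^{\Delta\Lambda\zeta}$. We have $D(\Delta\Lambda)=\Lambda-\Delta m/v>0$, and $\omega$ decreases in $\zeta$. So the change in the weight lowers this mean, and $D\ln(1/H)<1/(2v)$. Together with (17), this gives $D\Theta<0$.

*Step 5: conclusion.* The bound $\Lambda_*$ decreases with $v$. The value $\bar\Lambda=\int_0^{1-1/v^2}dz/w$ increases with $v$ and tends to 0 as $v\downarrow1$. Thus $\bar\Lambda\le\Lambda_*$ at $v_{\max}$ implies (6). In general, the pairs $(\Lambda,v)$ with $1<v\le v_{\max}$ and $\Lambda_*\le\Lambda\le\bar\Lambda$ form a compact set, on which $\Theta/\beta$ is bounded away from zero. So (6) holds for large $\beta$.

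Assume (6). The set $\mathcal L$ is nonempty by the intermediate value theorem, and it is a single point $\Lambda(v)$ by Step 1. The function $\Lambda(v)$ is bounded and has a closed graph, so it is continuous.

Where $\Lambda(v)<\bar\Lambda$, we have $\Theta=1$ and $\kappa+U=H$. The implicit function theorem and Steps 1, 3 and 4 give
$$\frac{dZ}{dv}=-\frac{w(\Lambda)\,\partial\Theta}{\Theta_\Lambda}<0,\qquad \frac{dU}{dv}=\partial H+\frac{H_\Lambda}{w(\Lambda)}\frac{dZ}{dv}<0,\qquad \frac{d\mathcal J_1}{dv}=-\frac{\mathcal J_\Lambda\,D\Theta}{\Theta_\Lambda}>0.$$

The gap $1-v^{-2}-Z$ is continuous and nonnegative, and its derivative is positive wherever the gap is positive. It is positive exactly when $\Theta(\bar\Lambda)>1$. This fails for $v$ near 1, and it holds for any fixed $v>1$ when $\beta$ is large. The gap is therefore positive on an interval $(v^\dagger,v_{\max}]$, possibly empty, and (i)–(iii) follow. ∎

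### A.6 Proof of Proposition 4

(i) Every $\Lambda\in\mathcal L$ satisfies $\xi\beta_1\sigma(\Lambda)\le\kappa+v$, so $\Lambda\to0$ uniformly. For large $\xi$, therefore, $\Theta(\Lambda)=1$ and (5) applies with the parameters $\xi\beta_l$. The equation $\Theta=1$ gives $\xi\Lambda\to(\kappa+w_0)/\beta_j$. The stated limits follow from
$$Z\sim w_0\Lambda,\qquad \sigma\sim\Lambda,\qquad 1-e^{-p\Lambda}-p\sigma\sim pv\Lambda^2/2.$$

(ii) The function $w_0$ is strictly decreasing in $v$. This settles $Z$, $U$ and the types $l>j$. For $l<j$, the limit of $\mathcal J_l$ is a negative multiple of $v(\kappa+w_0)$. This quantity is increasing, since $vw_0=1+p(v^2-1)/(p+v)$. For type $j$, the quantity $v(\kappa+w_0)^2$ is increasing, since
$$-2v\frac{dw_0}{dv}=\frac{2v(1-p^2)}{(p+v)^2}<\frac{2v\Delta}{p+v}<\frac{v\Delta}{p}<\kappa.$$

(iii) The marginal type at $v'$ has index at least $j$, and $w_0(v')<1$. So the limit of the ratio is less than $(\kappa+1)/(w_0(\kappa+w_0))$, where $w_0=w_0(v)$. Assumption 3 implies $\kappa>(1-p)/p$. Hence
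$$\frac{\kappa+1}{\kappa+w_0}=1+\frac{(1-p)(v-1)}{(p+v)(\kappa+w_0)}<1+\frac{p(v-1)}{p+v}<vw_0,$$
which proves the bound.

With a single type, the limit of the ratio is at least $w_0(v')/w_0(v)$. This tends to $v$ as $v'\downarrow1$ and $p\downarrow0$, with $\kappa$ chosen to satisfy Assumption 3. ∎

## References

1. I. Kordonis, A.-R. Lagos, G. P. Papavassilopoulos, "Dynamic games of social distancing during an epidemic: Analysis of asymmetric solutions," arXiv:2105.12431, 2021.
2. W. O. Kermack, A. G. McKendrick, "A contribution to the mathematical theory of epidemics," *Proc. R. Soc. Lond. A*, vol. 115, 1927.
3. T. C. Reluga, "Game theory of social distancing in response to an epidemic," *PLoS Comput. Biol.*, vol. 6, e1000793, 2010.
4. F. Toxvaerd, "Equilibrium social distancing," Cambridge Working Papers in Economics, 2020.
5. J. S. Gans, "The economic consequences of $\hat R=1$: Towards a workable behavioural epidemiological model of pandemics," NBER Working Paper, 2020.
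6. S. K. Schnyder, J. J. Molina, R. Yamamoto, M. S. Turner, "Nash epidemics," arXiv:2407.04366, 2024.
7. C. D. Olson, T. C. Reluga, "Social distancing equilibria in games under conventional SI dynamics," arXiv:2603.12107, 2026.
8. D. McAdams, Y. Song, D. Zou, "Equilibrium social activity during an epidemic," *J. Econ. Theory*, vol. 207, 2023.
9. M. Kremer, "Integrating behavioral choice into epidemiological models of AIDS," *Q. J. Econ.*, vol. 111, 1996.
10. S. Peltzman, "The effects of automobile safety regulation," *J. Polit. Econ.*, vol. 83, 1975.
11. S. Fukuda, N. Kos, C. Wolf, "Epidemics with behavior," arXiv:2103.00591, 2021.
12. K. Dasaratha, "Virus dynamics with behavioral responses," arXiv:2004.14533, 2020.
13. A. Dietrich, W. Kohler, G. Müller, "Pandemics, public policy, and Peltzman effects," CEPR Discussion Paper 17952, 2023.
14. A. Muscillo, P. Pin, T. Razzolini, "Covid19: Unless one gets everyone to act, policies may be ineffective or even backfire," *PLoS ONE*, vol. 15, e0237057, 2020.
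15. W. Kim, C.-M. Ghim, "Welfare-optimal epidemic control can increase the private burden of distancing," arXiv:2612.25181, 2026.
16. R. M. May, R. M. Anderson, "Transmission dynamics of HIV infection," *Nature*, vol. 326, 1987.
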